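# The Cost of Anchor Sets in LDA Topic Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Almanza, Chierichetti, Panconesi and Vattani reconstruct LDA topics with anchor words of probability $p$ by reducing to a single-topic model. Their corpus size grows as $p^{-2}$. They also introduce anchor *sets* of $t$ words, and defer their analysis. We give matching upper and lower bounds for every fixed $t\ge2$. Suppose that the number of topics $K$, the vocabulary and $1/p$ are large enough, that the Dirichlet parameter is $\alpha\ge 1/K$, and that the target $\ell_\infty$ error is $\delta\le K^{-1/2}$. Then
$$\Theta\left(\frac{K^2(K\alpha)^{2t}}{p^4\delta^2}\right)$$
documents of $t+1$ words are necessary and sufficient. Single-topic reconstruction still costs only $O(p^{-2})$ as a function of $p$, so no reduction between the two models can preserve corpus size. We also bound the benefit of longer documents. For example, when $\alpha=1$ and $p,\delta$ are small constants, LDA needs $\Omega(K^{t+1})$ documents *of any length*, whereas $O(K^2\log m)$ single-topic documents of $t+1$ words suffice on a vocabulary of $m$ words.

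## 1 Introduction

In Latent Dirichlet Allocation (LDA) there are $K$ unknown topics, each a distribution on a vocabulary of $m$ words. A document draws weights for the topics from a symmetric Dirichlet distribution with known parameter $\alpha$, and then draws $\ell$ independent words from the resulting mixture. In single topic allocation (STA), all $\ell$ words come from one uniformly random topic. The reconstruction problem asks for every topic, within $\ell_\infty$ error $\delta$, from a corpus of independent documents.

Chierichetti *et al.* (2018) proved that the document distributions of the two models determine each other. Almanza *et al.* (2018) made this correspondence algorithmic. If each topic gives probability at least $p$ to a word that no other topic uses, they reconstruct the topics from
$$O\left(\frac{K^2\max(1,K\alpha)^2}{p^2\delta^2}\log m\right)\tag{1}$$
two-word documents. To cover the row and column topics of Griffiths & Steyvers (2004), they also defined $(p,t)$-separability, in which a topic is singled out by a set of $t$ words. They announced that documents of length $t+1$ suffice in this case, but gave no bound on the corpus size. This leaves open whether a bound like (1) holds for anchor sets, and whether LDA is then as easy as STA.

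We show that neither is true. Fix $t\ge2$, assume $\theta:=K\alpha\ge1$, and put
$$
\Lambda=\frac{K^2\,\theta^{2t}}{p^4\,\min(\ell,\theta)^{t+1}},\qquad
r^2=\begin{cases}1&\text{if }\ell\le t+1,\\[2pt] \min\left(1,\ p\theta/\sqrt{\min(\ell,\theta)}\right)&\text{if }\ell\ge t+2.\end{cases}\tag{2}
$$
For $\ell\ge t+1$, we prove that the optimal corpus size $n^\star$ satisfies
$$
\Omega\left(\Lambda\cdot\frac{r^2}{\delta^2}\right)\ \le\ n^\star\ \le\ O\left(\Lambda\cdot\Big(\frac{r^2}{\delta^2}+K\Big)\right).\tag{3}
$$
The upper bound needs no further assumption and is attained in polynomial time. The lower bound applies to all algorithms, once $K$, $m/K^{1/t}$, $1/p$ and $r/\delta$ exceed suitable constants. It holds for every bounded length. It holds for *all* lengths if $\theta$ is at least a large constant times $K^{1/t}$ and $p,\delta$ are at least inverse polynomial in $K$. The two bounds match, with no logarithmic loss, when $\delta\le r/\sqrt K$. Three consequences follow within these ranges.

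First, the exponent of $p$ doubles. At length $t+1$, the least length at which reconstruction is possible, LDA needs order $p^{-4}$ documents. STA needs only
$$O\left(\Big(\frac{K^2}{p^2\delta}+\frac{K}{p\delta^2}\Big)\log m\right).\tag{4}$$
The gap is already present at the customary value $\alpha=1/K$. For that value and $\delta\le\sqrt{p/K}$, every bounded length $\ell\ge t+2$ gives $n^\star=\Theta(K^2/(p^3\delta^2))$.

Second, long documents need not close the gap. For $\alpha=1$ and small constant $p,\delta$, LDA needs $\Omega(K^{t+1})$ documents whatever their length, while (4) is $O(K^2\log m)$. Since $t$ is arbitrary, no fixed polynomial bounds the cost of LDA in terms of the cost of STA.

Third, (3) gives the value of extra words. As long as $r=1$, the required corpus shrinks like $\ell^{-(t+1)}$ until $\ell=K\alpha$, and by at most a constant factor afterwards. Our algorithm attains this by averaging over all tuples of positions in a document. Almanza *et al.* used such averaging for pairs, without analysis, in their experiments.

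The difference between $t=1$ and $t\ge2$ has a simple source. An anchor word can come only from its own topic. In an LDA document, the words of an anchor set can instead be supplied one at a time by other topics. These accidental occurrences can be subtracted in expectation, but their fluctuations remain.

Minimax rates for anchor *words* have been studied extensively since the algorithm of Arora, Ge & Moitra (2012); see Bing *et al.* (2020) and Ke & Wang (2024). Those topics are linearly independent, whereas $(p,t)$-separable topics can far outnumber the words. Anandkumar *et al.* (2013) and Ge & Zou (2015) prove identifiability or recovery under other conditions on the supports. Wang (2019) and Nguyen & Ho (2026) obtain optimal rates without anchors for fixed $K$ and $m$. The latter work with at least $2K$ words per document, and also find that the benefit of length saturates. The closest comparison of LDA with STA is by Do *et al.* (2025, Proposition 1). Up to factors depending on $\ell$ and $\theta$, they compare total variation distances in both directions, and they bound the LDA Hellinger distance by the STA one. Our results imply that this last inequality has no converse. We know of no earlier sample complexity bounds specific to $(p,t)$-separability with $t\ge2$.

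Several of our tools are borrowed. The description of LDA through gamma variables and cumulants is developed by Podosinnikova *et al.* (2015). Our estimator uses a cumulant formula of Good (1975). Our test for anchor sets is related to the robust vertex test of Arora, Ge, Kannan & Moitra (2012). Moment matching is a standard source of lower bounds for topic mixtures (Rabani *et al.*, 2014), and the use of even and odd bit strings to match moments is folklore. Anderson *et al.* (2014) prove lower bounds for overcomplete independent component analysis with added Gaussian noise. In our setting the noise has to be produced by topics that are themselves separable.

After the preliminaries in § 2, we estimate the STA distribution in § 3 and prove the upper bounds in § 4. The lower bound is in § 5. All proofs are in Appendix A.

## 2 Preliminaries

The vocabulary is $\mathcal V$ and the topics are $T_1,\dots,T_K$, with $K\ge2$. We write $\mathbf 1_w$ and $\mathbf 1_R$ for the indicator vectors of a word $w$ and of a set $R$. The LDA and STA distributions on documents of length $j$ are $\mathcal D_j$ and $\mathcal S_j=K^{-1}\sum_kT_k^{\otimes j}$. Norms of tensors are entrywise.

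**Definition 1** (Almanza *et al.*, 2018). *The topics are $(p,t)$-separable if each $T_k$ has an anchor set: a set $R_k$ of $t$ words with $\prod_{w\in R_k}T_k(w)\ge p$ and $\prod_{w\in R_k}T_h(w)=0$ for all $h\ne k$.*

An algorithm knows $K,\alpha,t$ and $p,\delta\in(0,1)$. It *reconstructs within $\delta$* if, on every $(p,t)$-separable instance, with probability at least $2/3$ its $K$ outputs can be matched to the topics with $\ell_\infty$ error at most $\delta$.

Throughout, $t\ge2$ is fixed and $\theta=K\alpha\ge1$. Positive constants $c,C$ may change from line to line. They depend only on $t$, and in § 5 also on a fixed integer $A$. Constants $C_j$ may also depend on $j$. We set
$$\sigma^2=\max(\theta,\theta^2/\ell).$$
Then $1\le\sqrt\theta\le\sigma\le\theta$ and $\Lambda=\sigma^{2t+2}/(\alpha^2p^4)$. For $\ell\ge t+2$ we have $r^2=\min(1,p\sigma)$.

Let $g_1,\dots,g_K$ be independent gamma variables of shape $\alpha$ and scale 1, and put
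$$X=\sum_kg_kT_k,\qquad G=|X|_1,\qquad \pi=X/G.$$
An LDA document consists of independent draws from $\pi$. The variable $G$ is gamma of shape $\theta$ and is independent of $\pi$. The $j$th cumulant tensor of $X$ is $(j-1)!\,\theta\mathcal S_j$. Expanding moments into cumulants therefore gives the identity of Chierichetti *et al.* (2018):
$$
\theta(\theta+1)\cdots(\theta+\ell-1)\,\mathcal D_\ell(d)=\sum_{\mathcal P}\prod_{I\in\mathcal P}(|I|-1)!\,\theta\,\mathcal S_{|I|}(d_{|I}).\tag{5}
$$
Here $\mathcal P$ ranges over the partitions of $[\ell]$, and $d_{|I}$ is the restriction of $d$ to the positions in $I$.

Finally, let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive over products, and $H$ bounds the total variation distance. Hence telling $P$ from $Q$ with success probability $2/3$ takes at least $1/(9H^2)$ samples.

## 3 A Reduction That Uses Whole Documents

We estimate $\mathcal S_j$, for $2\le j\le\ell$, from batches of $j$ documents. In document $a$ of a batch, let $w_{a,1},\dots,w_{a,j}$ be the words at a uniformly random sequence of $j$ distinct positions, and let $G_a$ be its variable $G$. With $\omega$ a primitive $j$th root of unity, define
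$$
Y=\bigotimes_{i=1}^j\ \sum_{a=1}^j\omega^aG_a\mathbf 1_{w_{a,i}},\qquad
\widehat{\mathcal S}_j=\frac{\operatorname{Re}\mathbf E[Y\mid\text{documents}]}{j!\,\theta}.
$$
The $G_a$ are independent of the documents and have known moments. Thus $\widehat{\mathcal S}_j$ is computable in polynomial time for fixed $j$. Given $n\ge j$ documents, let $\widetilde{\mathcal S}_j$ be its average over $\lfloor n/j\rfloor$ disjoint batches.

The next theorem controls every bounded vector-valued statistic of this estimate. This is what lets us avoid union bounds over words and topics.

**Theorem 2** (Single-Topic Estimates). *Let $2\le j\le\ell$, and let $h$ map $\mathcal V^j$ into the unit ball of a Euclidean space. Then*
$$\mathbf E\,\Big|\sum_d\big(\widetilde{\mathcal S}_j(d)-\mathcal S_j(d)\big)h(d)\Big|_2^2\le\frac{C_j\,\sigma^{2j}}{\theta^2n}.$$

## 4 Robust Algorithms for Anchor Sets

For $d\in\mathcal V^t$ with $\mathcal S_t(d)>0$, the STA distribution of the word following $d$ is
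$$c_d=\frac{\mathcal S_{t+1}(d\,\cdot)}{\mathcal S_t(d)}=\sum_k\lambda_k(d)T_k,\qquad\text{where }\lambda_k(d)=\frac{T_k^{\otimes t}(d)}{K\mathcal S_t(d)}.$$
Let $d_k$ list the words of $R_k$ in some order, so that $c_{d_k}=T_k$. We need to recognize the candidates $d$ that behave like some $d_k$. We test them against the set
$$\mathcal Z=\{z\in[0,1]^{\mathcal V}:|z|_1\le K\}.$$
The next lemma tolerates both multiplicative and additive errors, so it applies to both models.

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal V^t$ contain $d_1,\dots,d_K$, with $\mathcal S_t>0$ on $\mathcal A$. Let $0<\nu\le10^{-4}p$, and suppose we are given vectors $\tilde c_d$ such that*
$$z\cdot\tilde c_d\le2\,z\cdot c_d+\nu\quad\text{and}\quad z\cdot c_d\le2\,z\cdot\tilde c_d+\nu\qquad(d\in\mathcal A,\ z\in\mathcal Z).\tag{6}$$
*In polynomial time we can find disjoint sets $\mathcal A_1,\dots,\mathcal A_K\subseteq\mathcal A$ and vectors $z_1,\dots,z_K\in\mathcal Z$ such that, after relabeling the topics,*

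(a) *$d_k\in\mathcal A_k$, and $\lambda_k(d)\ge1-27\nu/p$ for all $d\in\mathcal A_k$;*

(b) *$z_k\cdot(T_h-T_k)\ge p/12$ for all $h\ne k$.*

With single-topic data, (6) holds with $\nu$ proportional to $1/n$. This yields (4).

**Theorem 4** (STA Upper Bound). *A polynomial-time algorithm reconstructs $(p,t)$-separable topics within $\delta$ from $C\big(\frac{K^2}{p^2\delta}+\frac K{p\delta^2}\big)\log m$ STA documents of length $t+1$.*

With LDA data, our additive error is instead proportional to $1/\sqrt n$. We use Lemma 3 to sort the candidates, and then use fresh documents to choose the best one in each class. If $\ell\ge t+2$, the choice can also take into account the variance
$$v_d=\sum_k\lambda_k(d)\,|T_k-c_d|_2^2=\frac{\sum_w\mathcal S_{t+2}(dww)}{\mathcal S_t(d)}-|c_d|_2^2,$$
which vanishes at anchor sets.

---

**Algorithm 1** Reconstruction of $(p,t)$-separable topics from an LDA corpus.

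1. From the first half of the corpus compute $\widetilde{\mathcal S}_t$ and $\widetilde{\mathcal S}_{t+1}$. Let $\mathcal A=\{d:\widetilde{\mathcal S}_t(d)\ge p/(2K)\}$.
2. Apply Lemma 3 with $\tilde c_d=\widetilde{\mathcal S}_{t+1}(d\,\cdot)/\widetilde{\mathcal S}_t(d)$ and $\nu=10^{-4}p$.
3. Recompute $\tilde c_d$ from the second half. If $r<1$, also compute from that half the plug-in estimate $\tilde v_d$ of $v_d$.
4. Give each $d\in\mathcal A_k$ the score $z_k\cdot\tilde c_d$, plus $\tilde v_d/\sigma$ if $r<1$.
5. For each $k$, output $\tilde c_d$ for a $d\in\mathcal A_k$ of least score.

---

**Theorem 5** (LDA Upper Bound). *Let $t\ge2$, $\theta\ge1$ and $\ell\ge t+1$. Algorithm 1 runs in polynomial time and reconstructs $(p,t)$-separable topics within $\delta$ from $C\Lambda(r^2/\delta^2+K)$ LDA documents of length $\ell$. The error is at most $\delta$ even in the $\ell_2$-norm.*

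## 5 A Matching Lower Bound

We build two instances $\mathcal T^0,\mathcal T^1$ that are far apart but generate almost the same documents. Each consists of a gadget of constant size and many filler topics. The fillers are the same in both. Fix $\epsilon\in(0,1/2]$, and assume that $K\ge C$, $m\ge CK^{1/t}$ and $p\le c$.

**Six points.** Let
$$x^0=(0,0,1,-1,2,-2),\qquad x^1=\big(\epsilon,-\epsilon,\sqrt{1-\epsilon^2},-\sqrt{1-\epsilon^2},2,-2\big).$$
These vectors have equal power sums up to degree three, and $|x^0-x^1|_\infty\le\epsilon$.

Introduce twelve *rare words* $a_{k,\tau}$, for $k\in[6]$ and $\tau\in\{0,1\}$. To $a=a_{k,\tau}$ we attach two probability vectors $u_a^0,u_a^1$ on $[6]$. The vector $u_a^\tau$ is the point mass at $k$. The vector $u_a^{1-\tau}$ is obtained from it by moving just enough mass to index 5 or index 6 that
$$u_a^0\cdot x^0=u_a^1\cdot x^1.\tag{7}$$
For $k\ge5$ nothing has to move. For $k\le4$ a mass of at most $\epsilon$ suffices, since $x^0_k,x^1_k\in[-1,1]$.

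**The gadget.** Let $\mathcal V_0$ consist of the rare words, two words $y,o$, and words $b_{i,0},b_{i,1}$ for $i\in[t-1]$. For $k\in[6]$, $s\in\{0,1\}^{t-1}$ and $\tau\in\{0,1\}$, define a topic $T^\tau_{k,s}$ as follows.

| word | $b_{i,0}$ | $b_{i,1}$ | $y$ | rare word $a$ | $o$ |
|---|---|---|---|---|---|
| probability | $\frac{1-s_i}{2t}$ | $\frac{s_i}{2t}$ | $\frac18+\frac{r}{16}x^\tau_k$ | $(2t)^{t-1}p\,u^\tau_a(k)$ | the remainder |

This is a distribution when $(2t)^{t-1}p\le1/48$. The gadget $\mathcal G^0$ consists of the topics $T^0_{k,s}$ with $s$ of even weight and the topics $T^1_{k,s}$ with $s$ of odd weight. The gadget $\mathcal G^1$ is defined with the parities exchanged.

**The fillers.** Let $\mathcal V_1$ be a set of $\lceil tK^{1/t}\rceil$ further words. It has at least $K$ subsets of size $t$. Each of the remaining $K-6\cdot2^{t-1}$ topics receives its own $t$-subset $R\subseteq\mathcal V_1$, a word $w\in\mathcal V_0$ and a number $\kappa\in[1,2]$, and is equal to
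$$\frac{\kappa\mathbf 1_w+\mathbf 1_R/t}{1+\kappa}.$$
We assign the words of $\mathcal V_0$ to the fillers as evenly as possible. Consequently
$$\mathcal S_1(w)\ge c\qquad\text{for all }w\in\mathcal V_0.\tag{8}$$
The numbers $\kappa$ are arbitrary until Lemma 8. Let $\mathcal T^\tau$ consist of $\mathcal G^\tau$ and the fillers, and let $\mathcal D^\tau_j,\mathcal S^\tau_j$ be its distributions. Put
$$\Delta_j=\sum_{T\in\mathcal G^1}T^{\otimes j}-\sum_{T\in\mathcal G^0}T^{\otimes j}=K(\mathcal S^1_j-\mathcal S^0_j),\qquad\gamma=\frac{\alpha\,\epsilon\,p^2}{\sigma^{t+1}}.$$
Note that $\gamma\le\alpha/\theta\le1$. The next lemma says that the instances are admissible and far apart, and that their moments nearly agree.

**Lemma 6.**

(a) *Both instances are $(p,t)$-separable.*

(b) *Some topic of $\mathcal T^1$ is at $\ell_\infty$ distance at least $\min(r\epsilon/16,\,1/(3t))$ from every topic of $\mathcal T^0$.*

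(c) *$\Delta_j=0$ for $j\le t$. The bound $\alpha\sigma^{-j}|\Delta_j|_1\le C_j\gamma$ holds for $j=t+1$, and it holds for every $j$ if $\ell\ge t+2$.*

For documents of bounded length, (8) turns these small absolute differences into small relative differences.

**Lemma 7.** *If $t+1\le\ell\le A$, then $H^2(\mathcal D^0_\ell,\mathcal D^1_\ell)\le C\gamma^2$.*

Long documents are more delicate. If the fillers had anchor words, a long document would reveal their weights, and their contribution could be removed. Our fillers share only $O(K^{1/t})$ words, so many combinations of their weights stay hidden. The next lemma shows that these combinations act like noise of scale $\sigma$ on every word of $\mathcal V_0$.

Let $W=\sum_Tg_TT$, where the sum is over the fillers. Put $\mu=2\ell/\theta$. For $x\in\mathbf R_{\ge0}^{\mathcal V}$, let $N(x)$ have independent Poisson coordinates with means $\mu x_w$. For bounded $f$ put $F(x)=\mathbf Ef(N(x))$. The derivatives of $F$ are expectations of finite differences of $f$, times powers of $\mu$, so each of them is bounded. For $d=w_1\cdots w_j$ we write $\partial_d=\partial_{w_1}\cdots\partial_{w_j}$.

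**Lemma 8.** *Let $J=2t+2+2t(6A+1)$, and suppose that $\theta\ge CK^{1/t}$. The numbers $\kappa$ can be chosen so that*
$$\big|\mathbf E\,\partial_dF(W+Z)\big|\le C\sigma^{-j}\sqrt{\mathbf E\,f(N(W+Z))^2}$$
*for every bounded $f$, every $d\in\mathcal V_0^j$ with $1\le j\le J$, and every random vector $Z\ge0$ independent of the fillers' weights.*

Interpolating between the two gadgets then gives a bound whose constant does not depend on the length.

**Lemma 9.** *If $\ell\ge t+2$, $\theta\ge CK^{1/t}$ and $p,\epsilon\ge K^{-A}$, then with the fillers of Lemma 8 we have $H^2(\mathcal D^0_\ell,\mathcal D^1_\ell)\le C\gamma^2$.*

We can now state the lower bound.

**Theorem 10** (Main Result). *Fix integers $t\ge2$ and $A\ge t+1$. There are $c,C>0$ with the following property. Suppose that*
$$K\alpha\ge1,\qquad K\ge C,\qquad m\ge CK^{1/t},\qquad p\le c,\qquad\delta\le cr.$$
*If $\ell\le t$, no number of LDA documents of length $\ell$ suffices to reconstruct $(p,t)$-separable topics within $\delta$. If $\ell\ge t+1$ and either*

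(i) *$\ell\le A$, or*

(ii) *$K\alpha\ge CK^{1/t}$ and $p,\delta\ge K^{-A}$,*

*then every algorithm needs at least*
$$c\cdot\frac{K^2(K\alpha)^{2t}\,r^2}{p^4\,\delta^2\,\min(\ell,K\alpha)^{t+1}}$$
*documents. If moreover $\delta\le r/\sqrt K$, Algorithm 1 attains this bound up to a constant factor.*

**Assessment.** In the range of Theorem 10 and for $\delta\le r/\sqrt K$, passing through STA is an optimal way to reconstruct topics with anchor sets. The additional documents it needs are required by every LDA algorithm. For larger $\delta$ our bounds differ by a factor of order $K\delta^2/r^2$. We have not treated $K\alpha<1$, nor lower bounds for unbounded lengths outside condition (ii).

## A Missing Proofs

### A.1 Proof of Theorem 2

Let $X_a,\pi_a$ be the latent vectors of document $a$. Given these vectors, all the words $w_{a,i}$ are independent. Hence $\mathbf EY=\mathbf E(\sum_a\omega^aX_a)^{\otimes j}$. The $i$th cumulant of $\sum_a\omega^aX_a$ is that of $X$ multiplied by $\sum_a\omega^{ai}$. This factor is $0$ for $1\le i<j$ and is $j$ for $i=j$. Thus $\mathbf EY=j!\,\theta\mathcal S_j$, and the estimate is unbiased.

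Extend $h$ linearly to tensors. Since the batches are independent, it suffices to prove $\mathbf E|h(\widehat{\mathcal S}_j)|_2^2\le C_j\sigma^{2j}/\theta^2$. By Jensen's inequality we may condition on the $X_a$ as well as on the documents, so that $Y$ is averaged only over the positions.

Because $\sum_a\omega^a=0$, the tensor $Y$ does not change if each $G_a\mathbf 1_{w_{a,i}}$ is replaced by
$$G_a\mathbf 1_{w_{a,i}}-\mathbf EX=G_a(\mathbf 1_{w_{a,i}}-\pi_a)+(X_a-\mathbf EX).$$
Expanding gives $(2j)^j$ terms. Up to a scalar of modulus one and the order of the slots, each term is a tensor product of independent factors, one per document, of the form
$$Q=G^kU_k\otimes(X-\mathbf EX)^{\otimes b}.$$
Here $U_k$ is the average of $\bigotimes_{i\le k}(\mathbf 1_{w_i}-\pi)$ over the sequences of $k$ distinct positions. The numbers $k+b$ sum to $j$ over the documents.

Every real random tensor $Q$ of order $j$ satisfies $\mathbf E|h(Q)|_2^2\le|\mathbf E[Q\otimes Q]|_1$. Moreover, the quantity $|\mathbf E[Q\otimes Q]|_1$ is multiplicative over independent tensor factors. So it is enough to show, for a single factor, that
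$$|\mathbf E[Q\otimes Q]|_1\le C_j\sigma^{2k+2b}.$$

Given $X$, two sequences of positions contribute to $\mathbf E[U_k\otimes U_k\mid X]$ only if they use the same set of positions. A fraction $\binom\ell k^{-1}$ of the pairs do so. Each contributes $\Sigma^{\otimes k}$, up to the order of the slots, where $\Sigma=\operatorname{diag}(\pi)-\pi\otimes\pi$. The matrix $G^2\Sigma$ is the image of $X\otimes X$ under the linear map $\mathbf 1_w\otimes\mathbf 1_{w'}\mapsto\mathbf 1_w\otimes(\mathbf 1_w-\mathbf 1_{w'})$, whose $\ell_1$ operator norm is at most 2. Therefore
$$|\mathbf E[Q\otimes Q]|_1\le2^k\binom\ell k^{-1}\Big|\mathbf E\big[X^{\otimes2k}\otimes(X-\mathbf EX)^{\otimes2b}\big]\Big|_1.$$

Expand the last moment into cumulants. Each cumulant has $\ell_1$-norm at most $C_j\theta$. A centered slot cannot form a block by itself, so each nonzero term has at most $2k+b$ blocks. The right side is thus at most $C_j(\theta^2/\ell)^k\theta^b\le C_j\sigma^{2k+2b}$. ∎

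### A.2 Proof of Lemma 3

Fix $k$. For each $h\ne k$, choose a word of $R_h$ to which $T_k$ gives probability zero. Let $\zeta_k\in\mathcal Z$ be the indicator of the chosen words. Every word of $R_h$ has probability at least $p$ in $T_h$, so
$$\zeta_k\cdot T_k=0,\qquad\zeta_k\cdot c_d\ge p\,(1-\lambda_k(d)).\tag{9}$$

Say that $d'$ *covers* $d$ if $z\cdot\tilde c_d\le8\,z\cdot\tilde c_{d'}+5\nu$ for all $z\in\mathcal Z$. This can be checked by linear programming. We need two facts.

1. *If $\lambda_k(d')\ge1/2$, then $d'$ covers $d_k$.* Indeed, (6) gives
$$z\cdot\tilde c_{d_k}\le2z\cdot T_k+\nu\le4z\cdot c_{d'}+\nu\le8z\cdot\tilde c_{d'}+5\nu.$$
2. *If $d_k$ covers $d$, then $z\cdot\tilde c_d\le16\,z\cdot T_k+13\nu$ for all $z\in\mathcal Z$, and $\lambda_k(d)\ge1-27\nu/p$.* The first inequality follows from (6). Taking $z=\zeta_k$ and using (6) again gives $\zeta_k\cdot c_d\le27\nu$. Now apply (9).

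By the second fact, at most one of $d_1,\dots,d_K$ covers a given $d$.

Call $z\in\mathcal Z$ a *witness* for $d$ if $z\cdot\tilde c_d\le\nu$, and $z\cdot\tilde c_{d'}\ge p/5$ for every $d'\in\mathcal A$ that does not cover $d$. Finding a witness is a linear program. We discard the candidates that have none.

The vector $\zeta_k$ is a witness for $d_k$. Indeed, $\zeta_k\cdot\tilde c_{d_k}\le\nu$. If $d'$ does not cover $d_k$, then $\lambda_k(d')<1/2$, and so $\zeta_k\cdot\tilde c_{d'}\ge p/4-\nu/2\ge p/5$.

Now let $z$ be a witness for an arbitrary $d$. Then $z\cdot c_d\le3\nu$, so $z\cdot T_k\le3\nu$ for some $k$. It follows that $z\cdot\tilde c_{d_k}\le7\nu<p/5$, and hence $d_k$ covers $d$. Call $k$ the *type* of $d$. No other $d_h$ covers $d$, so
$$z\cdot T_h\ge(p/5-\nu)/2\ge p/11\qquad(h\ne k).$$
Let $\mathcal A_k$ be the set of surviving candidates of type $k$, and let $z_k$ be a witness of any one of them. Then (a) holds by the second fact, and (b) holds because $p/11-3\nu\ge p/12$.

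It remains to recognize the classes. Let $z$ be a witness for some $d$ of type $k$, and let $d'$ be another survivor. If $d'$ has type $k$, the second fact gives $z\cdot\tilde c_{d'}\le61\nu<p/100$. Otherwise $z\cdot c_{d'}\ge p/22$, and so $z\cdot\tilde c_{d'}\ge p/44-\nu/2>p/100$. ∎

### A.3 Proof of Theorem 4

Let $\mathcal A$ be the set of $t$-word prefixes that occur at least $n_0=np/(2K)$ times. Let $\tilde c_d$ be the empirical distribution of the word following $d$. We have $\mathcal S_t(d_k)\ge p/K$, so some $d_k$ is missing from $\mathcal A$ with probability at most $Ke^{-np/(8K)}$.

Condition on all the prefixes, and put $\nu=10^{-4}p\delta$. For a fixed $d\in\mathcal A$ and an indicator vector $z$, the multiplicative Chernoff bounds show that (6) fails with probability at most $2e^{-n_0\nu/8}$. It suffices to check (6) at the vertices of $\mathcal Z$. These are indicator vectors, and there are at most $(m+1)^K$ of them. Also, by Hoeffding's inequality, $|\tilde c_d-c_d|_\infty>\delta/2$ has probability at most $2me^{-n_0\delta^2/2}$.

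Since $|\mathcal A|\le m^t$, for the stated $n$ the total failure probability is less than $1/3$. Apply Lemma 3 and output $\tilde c_d$ for one $d$ in each class. The error is at most $\delta/2+27\nu/p\le\delta$. ∎

### A.4 Proof of Theorem 5

Put $\xi=C_0\sigma^{t+1}/(\theta\sqrt n)$ for a large constant $C_0$, and let $\eta=K\xi/p=C_0\,p\sqrt{\Lambda/n}$. For the stated $n$,
$$\eta\le c_0\,p\min(\delta/r,\ K^{-1/2}),\tag{10}$$
where $c_0$ can be made as small as we wish. We apply Theorem 2 and Markov's inequality at most six times, each time with failure probability at most $1/20$.

Take $h(d)$ to be the basis vector indexed by $d$. In both halves of the corpus, $\widetilde{\mathcal S}_t$ and $\widetilde{\mathcal S}_{t+1}$ then have $\ell_2$ error at most $\xi$. As $\eta\le1/8$, the set $\mathcal A$ contains every $d_k$. On $\mathcal A$, the value $\mathcal S_t(d)$ and both of its estimates are at least $p/(4K)$. The identity
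$$\frac{\tilde a}{\tilde s}-\frac as=\frac{(\tilde a-a)-(a/s)(\tilde s-s)}{\tilde s}\tag{11}$$
now gives $|\tilde c_d-c_d|_2\le8\eta$ in both halves. Since $|z|_2\le\sqrt K$ on $\mathcal Z$, (10) implies $|z\cdot(\tilde c_d-c_d)|\le\nu/2$. So (6) holds, and step 2 succeeds.

Condition on the first half. Apply Theorem 2 to the second half, with $h(dw)$ equal to $z_k(w)$ times the basis vector of $d$ when $d\in\mathcal A_k$, and zero when $d$ is in no class. By (11),
$$|z_k\cdot(\tilde c_d-c_d)|\le8\eta\qquad\text{for all }k\text{ and all }d\in\mathcal A_k.$$
If $r<1$, then $\ell\ge t+2$, and we apply the theorem once more. This time $h(dww')$ is the basis vector of $d$ if $w=w'$, and zero otherwise. Every sum $\sum_w\mathcal S_{t+2}(dww)$ is then estimated within $\sigma\xi$. Hence $|\tilde v_d-v_d|\le8\sigma\eta+24\eta\le32\sigma\eta$.

Let $d$ be the candidate selected from $\mathcal A_k$, and put $\lambda=1-\lambda_k(d)\le1/2$. Lemma 3(b) gives $z_k\cdot(c_d-T_k)\ge\lambda p/12$. We compare the score of $d$ with that of $d_k$.

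If $r=1$, we get $\lambda p/12\le16\eta$. Therefore $|c_d-T_k|_2\le\sqrt2\lambda\le C\eta/p$.

If $r<1$, then $v_{d_k}=0$ gives $\lambda p/12+v_d/\sigma\le80\eta$. We have $(1-\lambda)(c_d-T_k)=\sum_{h\ne k}\lambda_h(d)(T_h-c_d)$. By the Cauchy–Schwarz inequality,
$$|c_d-T_k|_2\le2\sqrt{\lambda v_d}\le C\eta\sqrt{\sigma/p}=C\eta r/p.$$

In both cases the output is within $8\eta+C\eta r/p$ of $T_k$. Since $r\ge p$, (10) makes this at most $\delta$. ∎

### A.5 Proof of Lemma 6

(a) The set $\{a_{k,\tau},b_{1,s_1},\dots,b_{t-1,s_{t-1}}\}$ has product exactly $p$ in $T^\tau_{k,s}$. Another topic of the same gadget either has a different $s$, and misses a $b$-word of the set, or has the same $s$ and $\tau$, and misses $a_{k,\tau}$. A filler uses only one word of $\mathcal V_0$, so it misses a word of the set because $t\ge2$.

The set $R$ of a filler has product at least $(3t)^{-t}\ge p$ in that filler. No other topic uses all of $R$.

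(b) Take $T^1_{1,\mathbf 0}\in\mathcal G^1$. It differs from each $T^0_{k,\mathbf 0}$ by at least $r\epsilon/16$ at the word $y$. It differs from the other topics of $\mathcal G^0$ by $1/(2t)$ at a $b$-word, and from each filler by at least $1/(3t)$ at a word of $\mathcal V_1$.

(c) We have
$$\Delta_j=\sum_s(-1)^{|s|}\sum_{k=1}^6\Big[(T^1_{k,s})^{\otimes j}-(T^0_{k,s})^{\otimes j}\Big].$$
Each entry of $T^\tau_{k,s}$ is an affine function of the quantities $s_i$, $rx^\tau_k$ and $pu^\tau_a(k)$, with coefficients depending only on $t$ and the word. So each entry of $\Delta_j$ is a linear combination, with total coefficient at most $C_j$, of terms
$$r^ip^h\cdot\Big(\sum_s(-1)^{|s|}M(s)\Big)\cdot\sum_{k=1}^6\Big[(x^1_k)^i\prod_{l=1}^hu^1_{a_l}(k)-(x^0_k)^i\prod_{l=1}^hu^0_{a_l}(k)\Big].$$
Here $a_1,\dots,a_h$ are rare words and $M$ is a monomial of degree at most $j-i-h$.

The sum over $s$ vanishes unless $M$ contains all $t-1$ variables. The sum over $k$ is at most $C_j\epsilon$ in absolute value. It vanishes for $h=0$ and $i\le3$, because the power sums agree. It also vanishes for $h=1$ and $i\le1$, by (7) and because the $u^\tau_a$ are probability vectors. A nonzero term therefore satisfies
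$$j\ge t-1+i+h\qquad\text{and}\qquad i+2h\ge4.$$

These conditions force $j\ge t+1$. For $j=t+1$ they force $(i,h)=(0,2)$, which gives $|\Delta_{t+1}|_1\le C\epsilon p^2$, as required. If $\ell\ge t+2$, then $r^2\le p\sigma$, and every nonzero term satisfies
$$\sigma^{-j}r^ip^h\le\sigma^{1-t}(r/\sigma)^i(p/\sigma)^h\le\sigma^{1-t}(p/\sigma)^{i/2+h}\le p^2\sigma^{-t-1}.$$
Summing over the $|\mathcal V_0|^j=(2t+12)^j$ entries completes the proof. ∎

### A.6 Proof of Lemma 7

For $\phi\in[0,1]$, let $\Phi_\phi(d)$ be the right side of (5) with each $\mathcal S_j$ replaced by $(1-\phi)\mathcal S^0_j+\phi\mathcal S^1_j$. Its value on the empty document is 1. Differentiating,
$$\frac{\partial}{\partial\phi}\Phi_\phi(d)=\sum_{\emptyset\ne I\subseteq[\ell]}(|I|-1)!\,\alpha\,\Delta_{|I|}(d_{|I})\,\Phi_\phi(d_{|I^c}).$$
A term vanishes unless all words of $d_{|I}$ lie in $\mathcal V_0$. When they do, keep only the partitions in which the elements of $I$ are singletons. By (8), this gives $\Phi_\phi(d)\ge(c\theta)^{|I|}\Phi_\phi(d_{|I^c})$.

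Since $\sigma\le\theta$, Lemma 6(c) yields
$$\Big|\frac{\partial}{\partial\phi}\Phi_\phi(d)\Big|\le C\sum_{j\le\ell}\alpha\theta^{-j}|\Delta_j|_1\,\Phi_\phi(d)\le C\gamma\,\Phi_\phi(d).$$
Hence $e^{-C\gamma}\mathcal D^0_\ell\le\mathcal D^1_\ell\le e^{C\gamma}\mathcal D^0_\ell$ pointwise. The claim follows because $\gamma\le1$. ∎

### A.7 Proof of Lemma 8

Write $X=W+Z$ and $d=w_1\cdots w_j$.

**The case $\ell\le\theta$.** Any choice of the numbers $\kappa$ works. The Poisson probabilities $q_\lambda(k)$ satisfy $\sum_kq_{\lambda+h}(k)q_{\lambda+h'}(k)/q_\lambda(k)=e^{hh'/\lambda}$. Differentiating at $h=h'=0$ gives
$$\sum_k\frac{(\partial_\lambda^iq_\lambda(k))^2}{q_\lambda(k)}=\frac{i!}{\lambda^{i}}.$$
By the Cauchy–Schwarz inequality,
$$|\partial_dF(x)|^2\le j!\prod_{i=1}^j\frac\mu{x_{w_i}}\cdot\mathbf Ef(N(x))^2.$$
For $w\in\mathcal V_0$, the coordinate $X_w$ is at least half of a gamma variable whose shape is at least $c\theta\ge2J$. Thus $\mathbf EX_w^{-j}\le C\theta^{-j}$. The Cauchy–Schwarz and Hölder inequalities give
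$$|\mathbf E\partial_dF(X)|^2\le C(\mu/\theta)^j\,\mathbf Ef(N(X))^2.$$
This is the claim, since $\mu/\theta=2\sigma^{-2}$.

**The case $\ell>\theta$.** Now $\sigma^2=\theta$. Split the fillers assigned to each $w\in\mathcal V_0$ into $J$ nearly equal *pools*. In each pool form $B$ disjoint *groups* of $\lceil3/\alpha\rceil$ fillers, where $B$ is the largest possible multiple of 8. Put $\beta=\alpha\lceil3/\alpha\rceil\ge3$. The assumptions on $K$ and $\theta$ ensure that
$$B\ge c\min(K,\theta)\ge2|\mathcal V_1|,\qquad B\beta\ge c\theta.$$
Fillers in no group receive $\kappa=1$.

Fix a pool, with word $w$. All fillers in its $i$th group will receive the same number $\kappa_i$. The contribution of that group to $W$ is then
$$G_i\cdot\frac{\kappa_i\mathbf 1_w+L_i}{1+\kappa_i}.$$
Here $G_i$ is the total weight of the group, and $L_i\in\mathbf R^{\mathcal V_1}$ is the weighted average of its vectors $\mathbf 1_R/t$. The $G_i$ are independent gamma variables of shape $\beta$, and they are independent of the $L_i$.

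Let $\Pi$ be the orthogonal projection of $\mathbf R^B$ onto $\{v:\sum_iv_iL_i=0\}$. Its rank is at least $B/2$, and its distribution does not depend on $\kappa=(\kappa_i)$. We claim that some $\kappa\in[1,2]^B$ satisfies
$$\mathbf E\,|\Pi\kappa|_2^{-2}\le C/B.\tag{12}$$

To see this, fix $\Pi$, of rank $k$, and draw $\kappa$ uniformly from $[1,2]^B$. The density of $\kappa$ is at most $19^B$ times the standard Gaussian density. With $q=B/8$, the formula for negative moments of a chi-squared variable gives
$$\mathbf E_\kappa|\Pi\kappa|_2^{-2q}\le19^B\prod_{i=1}^q\frac1{k-2i}\le19^B(4/B)^q.$$
By Jensen's inequality, $\mathbf E_\kappa|\Pi\kappa|_2^{-2}\le4\cdot19^8/B$. Averaging over $\Pi$ proves that a deterministic $\kappa$ satisfying (12) exists. We fix one for each pool.

Define $v_i=(1+\kappa_i)(\Pi\kappa)_i/|\Pi\kappa|_2^2$. Moving the vector $(G_i)$ in direction $v$ moves $X$ in direction
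$$\frac{\sum_i(\Pi\kappa)_i(\kappa_i\mathbf 1_w+L_i)}{|\Pi\kappa|_2^2}=\mathbf 1_w.$$
Condition on the $L_i$ and on all variables outside these groups, and integrate by parts in the $G_i$. There are no boundary terms, because $\beta\ge3$. For any smooth bounded $\Psi$ with bounded derivatives, we obtain the conditional identity
$$\mathbf E\,\partial_w\Psi(X)=\mathbf E[\Psi(X)\rho],\qquad\text{where }\rho=\sum_iv_i\Big(1-\frac{\beta-1}{G_i}\Big).$$
The variables in parentheses are independent, with mean zero and variance $1/(\beta-2)$. So (12) gives, unconditionally, $\mathbf E\rho^2\le C/(B\beta)\le C/\theta$.

Finally, choose $j$ distinct pools whose words are $w_1,\dots,w_j$. Their variables $\rho_1,\dots,\rho_j$ depend on disjoint sets of weights, so they are independent. Integrating by parts once in each pool gives
$$\mathbf E\,\partial_dF(X)=\mathbf E[F(X)\rho_1\cdots\rho_j].$$
The right side is at most $C\theta^{-j/2}\sqrt{\mathbf EF(X)^2}$ in absolute value, and $\mathbf EF(X)^2\le\mathbf Ef(N(X))^2$. ∎

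### A.8 Proof of Lemma 9

For $\phi\in[0,1]$ let
$$X_\phi=W+\sum_{T\in\mathcal G^0}g_TT+\sum_{T\in\mathcal G^1}g'_TT,$$
where the $g_T$ and $g'_T$ are independent gamma variables of shapes $(1-\phi)\alpha$ and $\phi\alpha$, respectively. Thus $X_0$ and $X_1$ are the latent vectors of the two instances. Let $P_\phi$ be the distribution of $N(X_\phi)$, and write $P_\phi f=\mathbf EF(X_\phi)$.

The gamma process has Lévy measure $e^{-g}\,dg/g$. Its generator gives
$$\frac{d}{d\phi}P_\phi f=\alpha\Big(\sum_{T\in\mathcal G^1}-\sum_{T\in\mathcal G^0}\Big)\int_0^\infty\mathbf E\big[F(X_\phi+gT)-F(X_\phi)\big]\frac{e^{-g}}g\,dg.$$
Suppose that $|f|\le1$, and expand the expectation in powers of $g$ up to degree $J-1$. Lemma 8 applies at every point $X_\phi+hT$ with $h\ge0$. It bounds the Taylor remainder by $Cg^J\sigma^{-J}$. Integrating,
$$\Big|\frac d{d\phi}P_\phi f-\sum_{j=1}^{J-1}\frac\alpha j\sum_{d\in\mathcal V_0^j}\Delta_j(d)\,\mathbf E\,\partial_dF(X_\phi)\Big|\le C\alpha\sigma^{-J}.$$

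We have $\sigma\ge K^{1/(2t)}$ and $\alpha\epsilon^2p^4\ge K^{-6A-1}$. The choice of $J$ therefore gives $\alpha\sigma^{-J}\le\gamma^2$. By Lemmas 6(c) and 8, there is $\Gamma=C\gamma$ such that
$$\Big|\frac d{d\phi}P_\phi f\Big|\le\Gamma\sqrt{P_\phi f^2}+\Gamma^2\qquad\text{whenever }|f|\le1.\tag{13}$$

Take $f=(P_1-P_0)/(P_1+P_0)$, with $0/0=0$. Put
$$\chi=P_1f-P_0f=P_0f^2+P_1f^2,\qquad M=\sup_\phi P_\phi f^2.$$
Applying (13) to $f$ gives $\chi\le\Gamma\sqrt M+\Gamma^2$. Applying it to $f^2$, and using $f^4\le f^2$, gives $M\le\chi+\Gamma\sqrt M+\Gamma^2$. Together these imply $\sqrt M\le3\Gamma$. Hence
$$H^2(P_0,P_1)\le\sum\frac{(P_1-P_0)^2}{P_1+P_0}=\chi\le4\Gamma^2.$$

It remains to pass to documents of fixed length. The total count $|N|_1$ has the same distribution under $P_0$ and $P_1$, and it is independent of $\pi$. Given $|N|_1=j$, listing the counted words in random order produces a sample from $\mathcal D^0_j$ or $\mathcal D^1_j$, respectively. Truncating a document cannot increase $H$, so
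$$H^2(P_0,P_1)=\sum_j\Pr[|N|_1=j]\,H^2(\mathcal D^0_j,\mathcal D^1_j)\ge\Pr[|N|_1\ge\ell]\,H^2(\mathcal D^0_\ell,\mathcal D^1_\ell).$$
The total count has mean $2\ell$ and variance $2\ell+4\ell^2/\theta\le6\ell^2$. By Cantelli's inequality, $\Pr[|N|_1\ge\ell]\ge1/7$. ∎

### A.9 Proof of Theorem 10

Set $\epsilon=48\delta/r$. If $c$ is small enough, then $\epsilon\le1/2$ and $3\delta\le1/(3t)$. By Lemma 6(a) and (b), both instances are $(p,t)$-separable, and no output is within $\delta$ of both. A reconstruction algorithm therefore distinguishes them with success probability $2/3$.

If $\ell\le t$, Lemma 6(c) and (5) give $\mathcal D^0_\ell=\mathcal D^1_\ell$, so no such algorithm exists.

If $t+1\le\ell\le A$, Lemma 7 applies. If $\ell>A$ and (ii) holds, then $\ell\ge t+2$ and $\epsilon\ge\delta\ge K^{-A}$, so Lemma 9 applies. In either case,
$$n\ge\frac1{9H^2(\mathcal D^0_\ell,\mathcal D^1_\ell)}\ge\frac c{\gamma^2}\ge c\,\frac{\sigma^{2t+2}r^2}{\alpha^2p^4\delta^2}=c\,\Lambda\,\frac{r^2}{\delta^2}.$$
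When $\delta\le r/\sqrt K$ we have $K\le r^2/\delta^2$, and Theorem 5 gives the matching upper bound. ∎
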